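\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rl}{\underline{r}}
\newcommand{\ru}{\overline{r}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\IE}{IE}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\title{Measuring the bias of causal contagion effects\\ for partnerships in an unobserved epidemic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Contagion and infectiousness effects in two-person partnerships are identified under the assumption that the partners' times to infection from outside are independent. One unobserved mutual contact can break this assumption, and independence of competing risks cannot ordinarily be tested. In this paper, we show that a trial which randomizes a leaky vaccine to both partners measures the resulting bias. Suppose the pair is embedded in an unobserved SI or SIS epidemic on an arbitrary finite network. The identification formula of Cai, Loh and Crawford for external risk then gives two answers, one for each treatment of the partner. We prove that its bias lies between two explicit multiples of their difference. The multiples are optimal and depend only on vaccine efficacy and a bound on cumulative exposure. The same difference bounds the bias of the controlled and natural effects, and the effect of infecting one's partner is never understated. A single contrast of binary end-of-study outcomes vanishes if and only if the formulas are correct. If hidden exposures are assumed only to be positively associated, this equivalence persists up to an exact exposure threshold, beyond which some violations are invisible to every test.
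\end{abstract}

\section{Introduction}

Separating transmission within a partnership from exposure that the partners share is difficult, because both make infections occur together. When one partner is infected soon after the other, the first may have infected the second, or both may have been infected by someone the investigator never sees. The distinction matters in vaccine trials, where transmission between partners carries the information about the effect of vaccination on infectiousness.

Partnership models have been used to define and bound infectiousness effects \citep{HH12}, and to identify contagion and infectiousness effects when one partner has no outside exposure \citep{VTH12}. Cai, Loh and Crawford \citep{CLC} allowed both partners to be vaccinated and infected from outside. They obtained nonparametric identification from infection times by assuming that the two times to external infection are independent given covariates. The extension to larger clusters makes the corresponding assumption \citep{CKC}. Ogburn and VanderWeele \citep{OV17} pointed out that a mutual contact is a confounder, and proposed measuring all such contacts.

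With unmeasured common causes, contagion is generally not identified \citep{ST11}. Sensitivity analyses bound the bias in terms of a strength of confounding supplied by the analyst \citep{V11,Clark26}, and other methods require additional data, such as negative controls \citep{ET24}. The situation for competing risks is similar. Independence is not testable in a single population \citep{Tsiatis}. Marginal risks can be bounded without assumptions \citep{Peterson}, or with a postulated degree of dependence \citep{SR83}. Identification results use continuously varying regressors \citep{HH89,AB03}, while discrete regressors give bounds on their own effects \citep{HL06}. An instrument can be used to refute an exchangeability assumption \citep{LJ14}, but passing such a check does not in general limit the bias.

A separate literature in probability shows that dependence generated by an epidemic is of a special kind. In directed percolation and the contact process, infection states remain positively associated after conditioning on the absence of infection at any set of sites \citep{BFKL,BHK,Liggett06}. This is called the downward FKG property \citep{LS06}.

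In this paper, we start from a detail of Lemma 1 of \citep{CLC}. Its formula for one person's external risk can be evaluated with the partner vaccinated or with the partner unvaccinated, and under independence the two evaluations agree. We ask what their difference says when independence fails. For a pair in a hidden epidemic, it determines the bias up to optimal constants (Theorem \ref{thm:F}) and controls the error in the potential infection outcomes (Theorem \ref{thm:mu}). Independence becomes equivalent to an equation among four observable probabilities (Theorem \ref{thm:binary}), and we find exactly how far this extends to general positive dependence (Theorem \ref{thm:assoc}). The strength of confounding is thus read from the trial, and the bounds shrink to a point when the two evaluations agree. The direction of the bias in external risk follows readily from the known correlation inequalities. To our knowledge the converse, the quantitative bounds and the threshold are new. The main tool is a limit on how fast covariances can decay when a downward FKG law is weighted by escape from infection (Lemma \ref{lem:decay}).

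\section{Setting}

We use the notation of \citep{CLC} and work within one stratum of measured covariates. Let $i$ be either member of the partnership $\{1,2\}$ and $j$ the other, and write treatment allocations as $\x=(x_i,x_j)$. Follow-up ends at a fixed time $t$, and later infection times are recorded as $\infty$. We observe the treatments $\X$ and the infection times $T_1,T_2$. Let $W_i(x_i)$ be the potential time at which $i$ is infected from outside when $j$ remains uninfected, with distribution function $F_i(\cdot|x_i)$ and cumulative hazard $H_i(\cdot|x_i)$. Let $T_i(w,\x)$ be the potential infection time of $i$ when $j$ is infected at time $w$. The average controlled potential infection outcome is
\[ \mu(w,\x)=\Pr\{T_i(w,\x)\le t\},\qquad w\in[0,t)\cup\{\infty\}. \]

A tilde marks the population value of an identification formula, whether or not the formula is valid. Lemma 1 of \citep{CLC} uses the cause-specific hazard
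\[ \tilde h_i(u|\x)=\frac{p(T_i=u,\,T_j>u\mid \X=\x)}{\Pr(T_i>u,\,T_j>u\mid\X=\x)}, \]
with $\tilde H_i(u|\x)=\int_0^u\tilde h_i(s|\x)\,ds$ and $\tilde S_i=1-\tilde F_i=e^{-\tilde H_i}$. Their Theorem 1 gives
\begin{equation}\label{eq:formula}
\tilde\mu(w,\x)=\tilde F_i(w|\x)+\tilde S_i(w|\x)\Pr(T_i\le t\mid T_i>w,\,T_j=w,\,\X=\x)
\end{equation}
for $w<t$, and $\tilde\mu(\infty,\x)=\tilde F_i(t|\x)$. The formula for the natural outcome $\Pr\{T_i(W_j(x_j'),\x)\le t\}$ is $\int\tilde\mu(w,\x)\,d\tilde F_j(w|x_i,x_j')$. Here and below, integrals against $\tilde F_j$ include a mass $\tilde S_j(t|\cdot)$ at $w=\infty$.

\subsection{Assumptions}

There are finitely many unobserved sources of infection. Let $\eta_k(u)\in\{0,1\}$ indicate that source $k$ would be infectious at time $u\in[0,t]$ if neither partner transmitted. Paths of $\eta$ are right-continuous with finitely many jumps, and $\F_w$ is the history of $\eta$ up to time $w$.

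\begin{assumption}[External infection and leaky protection]\label{as:ext}
There are bounded nonrandom functions $\alpha_i>0$ and $c_{ik}\ge0$, and a constant $\varepsilon\in(0,1)$, such that $W_i(x_i)=\inf\{u\le t:\varepsilon^{x_i}\Lambda_i(u)\ge Q_i\}$, where
\[ \lambda_i(u)=\alpha_i(u)+\sum_k c_{ik}(u)\eta_k(u),\qquad \Lambda_i(u)=\int_0^u\lambda_i(s)\,ds, \]
and $Q_1,Q_2$ are unit exponential variables, independent of each other and of $\eta$.
\end{assumption}
The vaccine multiplies the external hazard by $\varepsilon$, as in Theorem 3 and the simulations of \citep{CLC}, but that hazard is now random. Put $\bar c_i=\sum_kc_{ik}$, and let $K>0$ be any number with $\int_0^t\bar c_i(u)\,du\le K$ for $i=1,2$. Thus $K$ bounds the cumulative hazard that the sources would exert if all were infectious throughout. The background hazard $\alpha_i$ does not count toward $K$.

\begin{assumption}[Randomization and consistency]\label{as:rand}
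$\X$ takes all four values with positive probability and is independent of $\eta$, $Q_1$, $Q_2$ and the potential infection times. The process $w\mapsto T_i(w,\x)$ is jointly measurable, equals $W_i(x_i)$ when $W_i(x_i)\le w$, and exceeds $w$ otherwise. The threshold $Q_j$ is independent of $(\eta,Q_i,T_i(\cdot,\cdot))$, and $T_i=T_i(W_j(X_j),\X)$.
\end{assumption}

A family of binary variables is \emph{associated} if any two nondecreasing functions of finitely many of them have nonnegative covariance. It is \emph{downward FKG} if it is associated conditionally on every event of positive probability stating that some finite, possibly empty, set of the variables are zero.

\begin{assumption}[Positive dependence of sources]\label{as:fkg}
The family $\{\eta_k(u)\}_{k,u}$ is downward FKG.
\end{assumption}

\begin{assumption}[Transmission is an additional route]\label{as:route}
$T_i(w,\x)\le W_i(x_i)$. For $w<t$, the conditional probabilities
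\begin{align*}
\phi_{w}&=\Pr\{T_i(w,\x)>t\mid \F_w,\,W_i(x_i)>w\},\\
\psi_{w}&=\Pr\{T_i(w,\x)\le t<W_i(x_i)\mid \F_w,\,W_i(x_i)>w\}
\end{align*}
are nonincreasing functions of $\eta(w)$.
\end{assumption}
Assumption \ref{as:route} says that a larger outside epidemic makes $i$ no more likely to escape, and no more likely to be infected \emph{only because} $j$ was. The last two assumptions are consequences of a standard transmission model.

\begin{defn}[Hidden network epidemic]\label{def:net}
The initial state $\eta(0)$ is downward FKG. Source $k$ becomes infectious at rate $\theta_k(u)+\sum_{l\ne k}\gamma_{kl}(u)\eta_l(u)$ and returns to susceptibility at rate $\omega_k(u)$, where all coefficients are bounded and nonnegative. Infectious sources expose the partners as in Assumption \ref{as:ext}. A partner infected at time $w$ makes finitely many infecting contacts after $w$, with the other partner and with sources. These contacts have an arbitrary law, depending measurably on $(w,\x)$, and are generated independently of everything else.
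\end{defn}

\begin{lem}\label{lem:net}
A hidden network epidemic, with $\X$ randomized over all four allocations, satisfies Assumptions \ref{as:ext}--\ref{as:route}.
\end{lem}

The network and its rates are arbitrary and unknown. Person $j$ may infect $i$ through third parties, and the effect of vaccination on transmission from $j$ is unrestricted. A shared frailty $U$ with finitely many values is also covered, using the indicators $\mathbf 1\{U\ge y\}$ as sources that never change state. The part of Lemma \ref{lem:net} concerning Assumption \ref{as:fkg} is essentially due to \citep{BHK,Liggett06}. All proofs are in the Appendix.

\section{Bias of potential infection outcomes}

A preliminary result shows that $\varepsilon$ is identified as the initial hazard ratio. The bound $K$ is therefore the only number needed from outside the trial.

\begin{lem}\label{lem:eps}
Under Assumptions \ref{as:ext}--\ref{as:fkg}, for $u\le t$,
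\[ \varepsilon\le\frac{\tilde h_j(u|x_i,x_j=1)}{\tilde h_j(u|x_i,x_j=0)}\le\varepsilon\exp\Big\{(1-\varepsilon)\int_0^u\bar c_j(s)\,ds\Big\}. \]
\end{lem}

Define the bias in the external cumulative hazard, and the observable discrepancy between the two evaluations of the formula, by
\[ B_i(\x)=H_i(t|x_i)-\tilde H_i(t|\x),\qquad d_i(x_i)=\tilde H_i(t|x_i,1)-\tilde H_i(t|x_i,0). \]
Let
\[ \rl=\varepsilon e^{-(1-\varepsilon)K},\qquad \ru=\frac{1-e^{-\varepsilon K}}{1-e^{-K}}, \]
so that $0<\rl<\varepsilon<\ru<1$. The number $\ru$ is the relative risk of a vaccinated person given cumulative exposure $K$.

\begin{thm}[Bias of the external risk]\label{thm:F}
Suppose Assumptions \ref{as:ext}--\ref{as:fkg} hold. Then $B_i(\x)\ge0$ and
\[ \rl\,B_i(x_i,0)\le B_i(x_i,1)\le\ru\,B_i(x_i,0). \]
Consequently $d_i(x_i)\ge0$ and
\begin{equation}\label{eq:main}
\frac{d_i(x_i)}{1-\rl}\ \le\ H_i(t|x_i)-\tilde H_i(t|x_i,0)\ \le\ \frac{d_i(x_i)}{1-\ru}.
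\end{equation}
For every $\varepsilon$ and $K$, neither constant can be improved over the class of hidden network epidemics.
\end{thm}

The formula understates external risk because it conditions on the partner's escape, which is evidence of a small outside epidemic. Escape by a vaccinated partner is weaker evidence. Theorem \ref{thm:F} says how much weaker, uniformly over networks, and so permits extrapolation to a partner who cannot be infected. As $K\to0$, both ends of \eqref{eq:main} are asymptotic to $d_i(x_i)/(1-\varepsilon)$. With $\varepsilon=0.2$ and $K=1$, the bias is between about $1.10\,d_i(x_i)$ and $1.40\,d_i(x_i)$.

Formula \eqref{eq:formula} also conditions on the partner's \emph{infection}, and conditioning of that kind can destroy association \citep{BHK}. Nevertheless its error is controlled by the error in external risk,
\[ \beta_i(\x)=F_i(t|x_i)-\tilde F_i(t|\x), \]
which satisfies $0\le\beta_i(\x)\le B_i(\x)\le \ru^{\,x_j}d_i(x_i)/(1-\ru)$ by Theorem \ref{thm:F}.

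\begin{thm}[Bias of the controlled potential infection outcome]\label{thm:mu}
Suppose Assumptions \ref{as:ext}--\ref{as:route} hold. Then $\tilde\mu(w,\x)\ge\mu(w,\x)-\beta_i(\x)$ for every $w$, with equality at $w=\infty$, and
\[ \int_0^t\{\tilde\mu(w,\x)-\mu(w,\x)\}_+\,d\tilde H_j(w|\x)\le\beta_i(\x). \]
In particular, $\int|\tilde\mu(w,\x)-\mu(w,\x)|\,d\tilde F_j(w|\x)\le2\beta_i(\x)$.
\end{thm}

Understatement is bounded at every infection time $w$. Overstatement is bounded in aggregate, and may be large at times when infection of $j$ is rare.

\section{Causal estimands}

The controlled contagion effect of \citep{CLC} is $\CE(t,w,w',\x)=\mu(w,\x)-\mu(w',\x)$. Write $\nu(x_j';\x)=\Pr\{T_i(W_j(x_j'),\x)\le t\}$. Their natural susceptibility effect is $\nu(x_j;1,x_j)-\nu(x_j;0,x_j)$, which is identified by randomization alone. Their natural contagion and infectiousness effects are
\[ \CE(t,\x)=\nu(0;\x)-\nu(1;\x),\qquad \IE(t,x_i)=\nu(0;x_i,1)-\nu(0;x_i,0). \]

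\begin{cor}[Bias of contagion and infectiousness effects]\label{cor:effects}
Suppose Assumptions \ref{as:ext}--\ref{as:route} hold. Then for all $w<t$,
\[ 0\le\CE(t,w,\infty,\x)\le\widetilde{\CE}(t,w,\infty,\x), \]
and
\[ |\widetilde{\IE}(t,x_i)-\IE(t,x_i)|\le\frac{1+\ru/\varepsilon}{1-\ru}\,d_i(x_i). \]
The same bound holds for the error in $\CE(t,(x_i,1))$. It holds for the error in $\CE(t,(x_i,0))$ with the numerator replaced by $\ru+\max\{1,\varepsilon e^{(1-\varepsilon)K}\}$.
\end{cor}

The first statement needs no knowledge of $K$. On every hidden network, an analysis that ignores the network can only exaggerate the effect of infecting the partner.

\section{Verification from binary outcomes}

Computing the formulas requires infection times, but checking them does not. Let $p_{x_1x_2}$ be the probability that both partners are uninfected at time $t$ under allocation $(x_1,x_2)$, and put
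\[ \Delta=\log\frac{p_{00}\,p_{11}}{p_{01}\,p_{10}}. \]
Transmission within the pair has no effect on $\Delta$, since it cannot change whether a first infection occurs.

\begin{thm}[A complete check of identification]\label{thm:binary}
Suppose Assumptions \ref{as:ext}--\ref{as:route} hold. Then
\begin{equation}\label{eq:delta}
0\le\Delta\le B_1(0,0)+B_2(0,0)\le\frac{\Delta}{(1-\ru)^2},
\end{equation}
and the last constant cannot be improved. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Delta=0$;
\item[(ii)] $d_i(x_i)=0$ for both partners and both values of $x_i$;
\item[(iii)] $\tilde\mu(w,\x)=\mu(w,\x)$ for both partners and all $\x$, at almost every $w<t$ and at $w=\infty$;
\item[(iv)] $W_1(x_1)$ and $W_2(x_2)$ are independent for all $x_1,x_2$.
\end{enumerate}
\end{thm}

In other words, contributions from different parts of the network cannot cancel in $\Delta$ while leaving a bias behind. Together with Theorem \ref{thm:mu}, \eqref{eq:delta} bounds the mean absolute error of \eqref{eq:formula} by $2\Delta/(1-\ru)^2$. The check uses all four allocations, so Bernoulli randomization provides it and block or cluster randomization does not.

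\section{Comparison to general positive dependence}

One might suspect that any positive dependence between exposures would do. Association holds whenever $\eta$ is a monotone function of independent inputs \citep{EPW}. It allows an unmeasured trait to multiply a person's contact rates, because the product of two sources can be entered as a further source. Assumption \ref{as:fkg} can fail in that case. Let
\[ K^*=\frac{\log(1/\varepsilon)}{1-\varepsilon}>1 \]
be the exposure $y$ at which the vaccine's absolute risk reduction $e^{-\varepsilon y}-e^{-y}$ is largest.

\begin{thm}[Threshold under association]\label{thm:assoc}
Suppose Assumptions \ref{as:ext}, \ref{as:rand} and \ref{as:route} hold and $\eta$ is associated.
\begin{enumerate}
\item[(a)] If $K\le K^*$, then $\Delta\ge0$ and statements (i)--(iv) of Theorem \ref{thm:binary} are equivalent. If $K<K^*$, then
\[ \int|\tilde\mu(w,\x)-\mu(w,\x)|\,d\tilde F_j(w|\x)\le\frac{4(1+K)e^K}{(e^{-K}-\varepsilon e^{-\varepsilon K})^2}\,\Delta . \]
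\item[(b)] For every $K>K^*$ there is such a model, with no transmission from either partner, in which $\tilde F_i(t|\x)<F_i(t|x_i)$ for one partner $i$ and all $\x$. Its observed distribution in all four arms equals that of a model satisfying the identification assumptions of \citep{CLC}.
\end{enumerate}
\end{thm}

Against the model in (b), no test of those assumptions has power exceeding its level. Theorem \ref{thm:binary} shows that a hidden network epidemic never produces such a model, however large the exposure.

\section{Application: a hypothetical trial with a mutual contact}

Suppose the partners cannot infect each other, but 20\% of pairs have an infectious mutual contact. Take $t=1$, $\varepsilon=0.4$ and $\lambda_i(u)=0.05+\eta$, where $\Pr(\eta=1)=0.2$, so that $K=1$. With $a=\varepsilon^{x_i}$ and $b=\varepsilon^{x_j}$,
\[ \tilde H_i(1|\x)=0.05a-\frac{a}{a+b}\log\{0.8+0.2e^{-(a+b)}\}, \]
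and setting $b=0$ gives $H_i(1|x_i)$. The true contagion effect is zero, yet $\widetilde{\CE}(1,0,\infty,\mathbf 0)=0.42$. The discrepancy is $d_i(0)=0.0217$. Table \ref{tab:ex} shows the resulting bounds, which are about one quarter as wide as the assumption-free bounds of \citep{Peterson}.

\begin{table}[h]
\centering
\begin{tabular}{lc}
\hline
True value & 0.169\\
Formula, partner unvaccinated & 0.135\\
Formula, partner vaccinated & 0.154\\
Peterson bounds, intersected over the two arms & (0.149, 0.208)\\
Bounds from Theorem \ref{thm:F} & (0.159, 0.173)\\
\hline
\end{tabular}
\caption{External risk $F_i(1|0)$ of an unvaccinated person, computed in closed form.}
\label{tab:ex}
\end{table}

Binary outcomes give $\Delta=0.020$, so \eqref{eq:delta} bounds $B_1(0,0)+B_2(0,0)$ by $0.088$. The true value is $0.080$. With $n$ independent pairs per arm, the empirical version of $\Delta$ has asymptotic variance $n^{-1}\sum_{\x}(1-p_{\x})/p_{\x}$. For a trial of $100{,}000$ pairs, the size simulated in \citep{CLC}, the standard error is $0.0064$.

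\section{Discussion}

We have shown that independence of external infection times, the central assumption of the symmetric partnership model, is an observable property of a four-arm trial when external infections come from a hidden SI or SIS epidemic. When it fails, the trial determines the bias in external risk up to optimal constants and bounds the bias in the causal effects. No one outside the partnership needs to be observed.

The results have limitations. They concern population quantities, and the example shows that a large trial may be needed before a small estimate of $\Delta$ is informative. The upper bounds require $K$, and since $\ru\to1$ as $K\to\infty$, no bound proportional to $d_i$ can avoid it. The results address shared exposure only. An unmeasured trait that raises both the outside exposure of $j$ and transmissibility within the pair can violate Assumption \ref{as:route} without affecting $\Delta$.

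Finally, we have not covered vaccine responses that vary between people, or sources that recover with immunity. Immunity can make early and late exposures negatively dependent, so neither Assumption \ref{as:fkg} nor association is guaranteed. It remains open whether comparable bounds hold for SIR epidemics under restrictions on the contact rates.

\appendix
\section{Proofs}

Throughout, $a=\varepsilon^{x_i}$ and $b=\varepsilon^{x_j}$. An \emph{exposure} is a variable $N=n_0+\sum_k\int_0^tn_k(u)\eta_k(u)\,du$, with $n_0$ constant and the $n_k$ bounded and nonnegative. Put $\|N\|=\sum_k\int_0^tn_k$. Each $\Lambda_i(u)$ is an exposure with $\|\Lambda_i(u)\|\le K$. We write $\E^N$ and $\Cov^N$ for moments under the law with density $e^{-N}/\E e^{-N}$.

A variable is \emph{increasing} if it is a pointwise limit of uniformly bounded nondecreasing functions of finitely many $\eta_k(u)$, and \emph{decreasing} if its negative is increasing. Association extends to increasing variables by bounded convergence. Exposures are increasing, because paths have finitely many jumps. So are continuous nondecreasing functions of finitely many increasing variables. We also use the standard facts that a union of independent associated families is associated, and that nondecreasing functions of associated variables are associated \citep{EPW}.

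By Assumption \ref{as:rand}, the first infection in the pair is that of the partner with the smaller $W$. Conditioning on $\eta$ gives
\begin{equation}\label{eq:haz}
\tilde S_i(u|\x)\tilde S_j(u|\x)=\E e^{-a\Lambda_i(u)-b\Lambda_j(u)},\qquad
\tilde h_i(u|\x)=\E^{a\Lambda_i(u)+b\Lambda_j(u)}[a\lambda_i(u)].
\end{equation}
The hazard of $W_i(x_i)$ is the last expression with $b=0$. It follows that
\begin{equation}\label{eq:sumB}
B_i(\x)+B_j(\x)=\log\frac{\E e^{-a\Lambda_i(t)-b\Lambda_j(t)}}{\E e^{-a\Lambda_i(t)}\,\E e^{-b\Lambda_j(t)}}.
\end{equation}
Densities are always taken in the versions given by \eqref{eq:haz} and by \eqref{eq:dens} below.

\begin{lem}\label{lem:tilt}
A downward FKG family $\sigma$ remains downward FKG when its law is weighted by a finite product $\prod_z(1-q_z\sigma_z)$ with $q_z\in[0,1]$ and positive mean. Under Assumption \ref{as:fkg}, $\eta$ is downward FKG under $\E^N$ for every exposure $N$.
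\end{lem}
\begin{proof}
The argument is that of Lemma 4.1 in \citep{Liggett06}. It suffices to treat one factor $1-q\sigma_z$. Weighting commutes with conditioning, so let $P$ be the law conditioned on a set of zeros. If $P(\sigma_z=0)=0$, the weight is constant. Otherwise the weighted law is a mixture $\pi P+(1-\pi)P'$, where $P'=P(\cdot\mid\sigma_z=0)$. Both components are associated, and association of $P$ gives $P'f\le Pf$ for increasing $f$. The covariance of increasing $f,g$ under the mixture is therefore
\[ \pi\Cov_P(f,g)+(1-\pi)\Cov_{P'}(f,g)+\pi(1-\pi)(Pf-P'f)(Pg-P'g)\ge0. \]
For the second statement, freeze $\eta$ on the intervals of a fine partition. This expresses $e^{-N}$, up to a constant, as a bounded pointwise limit of such products.
\end{proof}

\begin{lem}\label{lem:decay}
Suppose Assumption \ref{as:fkg} holds. Let $N,M$ be exposures with $\|M\|\le K$, let $f,g$ be increasing, and put $c(s)=\Cov^{N+sM}(f,g)$ for $s\ge0$. Then $c\ge0$, the function $e^{Ks}c(s)$ is nondecreasing, and
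\[ \int_0^\varepsilon c(s)\,ds\le\ru\int_0^1c(s)\,ds. \]
\end{lem}
\begin{proof}
Fix $s$ and take all moments under $\E^{N+sM}$, which is downward FKG by Lemma \ref{lem:tilt}. In particular $c(s)\ge0$. Let $f_0=f-\E f$ and $g_0=g-\E g$. If $A=\{\eta_k(u)=0\}$ has positive probability, then
\[ \E[f_0g_0\mid A]=\Cov(f,g\mid A)+\E[f_0\mid A]\,\E[g_0\mid A]\ge0, \]
because the conditional covariance is nonnegative and both conditional means are nonpositive. Hence $\E[\eta_k(u)f_0g_0]\le\E[f_0g_0]=c(s)$ for all $k$ and $u$. We may take the constant term of $M$ to be zero. Integrating against its coefficients gives $\E[Mf_0g_0]\le Kc(s)$, and so
\[ c'(s)=-\E[Mf_0g_0]+c(s)\,\E M\ge-Kc(s). \]
Thus $e^{Ks}c(s)$ is nondecreasing. Its average with respect to $e^{-Ks}ds$ is then no larger on $[0,\varepsilon]$ than on $[0,1]$, which is the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
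Construct $\eta$ by the usual graphical representation, with independent Poisson marks for importations, contacts and recoveries. If $j$ is infected at $w$, let $\zeta_k(u)$ indicate that $k$ is infectious at $u$ through a chain that starts with a contact by $j$. Until $i$ is infected, the state of source $k$ is $\max(\eta_k,\zeta_k)$. So $T_i(w,\x)$ is the earlier of the first contact from $j$ to $i$ and the time at which $a\int_0^u\{\alpha_i+\sum_kc_{ik}\max(\eta_k,\zeta_k)\}$ reaches $Q_i$. This gives Assumptions \ref{as:ext} and \ref{as:rand}, and $T_i(w,\x)\le W_i(x_i)$.

For Assumption \ref{as:fkg}, we first show that a finite downward FKG family $\sigma$ remains so when we append
\begin{equation}\label{eq:or}
\sigma'=\max\{\xi_0,\ \max_l\xi_l\sigma_l\},
\end{equation}
where the $\xi$'s are Bernoulli variables independent of each other and of $\sigma$. Given zeros of $\sigma$ only, $(\sigma,\xi)$ is associated, and hence so is $(\sigma,\sigma')$. Conditioning also on $\sigma'=0$ weights the law of $\sigma$ by $\prod_l\{1-\Pr(\xi_l=1)\sigma_l\}$, and Lemma \ref{lem:tilt} applies.

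Now take a partition of $[0,t]$ containing any given finite set of times. Starting from $\eta(0)$, update each source $k$ across each interval by applying \eqref{eq:or} to the previous states. Here $\xi_0$ indicates an importation at $k$ in the interval, $\xi_l$ a contact from $l\ne k$, and $\xi_k$ the absence of a recovery at $k$. The resulting family is downward FKG by induction. It agrees with $\eta$ at the partition points unless some interval contains two marks, an event whose probability vanishes with the mesh. Assumption \ref{as:fkg} follows in the limit.

For Assumption \ref{as:route}, fix the marks after $w$ and the contacts of $j$, all of which are independent of $(\F_w,Q_i)$. They determine $\zeta$ and the indicator $I$ that $j$ does not contact $i$ by time $t$. They also make $\eta(u)$, $u\ge w$, a nondecreasing function of $\eta(w)$. Given $\F_w$ and $W_i(x_i)>w$, the two events in Assumption \ref{as:route} have probabilities $GJ$ and $G(1-J)$, where
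\[ G=\exp\Big\{-a\int_w^t\lambda_i\Big\},\qquad J=I\exp\Big\{-a\int_w^t\sum_kc_{ik}\zeta_k(1-\eta_k)\Big\}. \]
Since $\eta_k+\zeta_k(1-\eta_k)=\max(\eta_k,\zeta_k)$, the product $GJ$ is nonincreasing in $\eta(w)$. Both $G$ and $1-J$ are nonnegative and nonincreasing, so $G(1-J)$ is too. Averaging over the marks and contacts completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eps}]
By \eqref{eq:haz}, $\tilde h_j(u|\x)=b\,\E^{a\Lambda_i(u)+b\Lambda_j(u)}[\lambda_j(u)]$. The derivative of the expectation in $b$ is minus the covariance of $\lambda_j(u)$ and $\Lambda_j(u)$, and is nonpositive by Lemma \ref{lem:tilt}. This gives the lower bound. The density of the law at $b=\varepsilon$ with respect to the law at $b=1$ is at most $\exp\{(1-\varepsilon)\|\Lambda_j(u)\|\}$, which gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:F}]
Fix $u$, and put $f=a\lambda_i(u)$, $N=a\Lambda_i(u)$ and $M=\Lambda_j(u)-\int_0^u\alpha_j\in[0,K]$. Define
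\begin{equation}\label{eq:D}
D_u(s)=\E^Nf-\E^{N+sM}f=\int_0^s\Cov^{N+yM}(f,M)\,dy=\frac{\Cov^N(f,1-e^{-sM})}{\E^Ne^{-sM}}.
\end{equation}
By \eqref{eq:haz}, $B_i(\x)=\int_0^tD_u(b)\,du$. The integral in \eqref{eq:D} and Lemma \ref{lem:decay} give $0\le D_u(\varepsilon)\le\ru D_u(1)$.

The function $(1-e^{-\varepsilon y})-\varepsilon(1-e^{-y})$ is nondecreasing for $y\ge0$. By association under $\E^N$,
\[ \Cov^N(f,1-e^{-\varepsilon M})\ge\varepsilon\Cov^N(f,1-e^{-M})\ge0. \]
Also $\E^Ne^{-\varepsilon M}\le e^{(1-\varepsilon)K}\E^Ne^{-M}$. The last expression in \eqref{eq:D} now gives $D_u(\varepsilon)\ge\rl D_u(1)$. Integrating over $u$ proves the first display of the theorem, and \eqref{eq:main} follows from $d_i(x_i)=B_i(x_i,0)-B_i(x_i,1)$.

For optimality, use sources that never change state and partners who never transmit. Rescale time so that $t=2$, and let $\alpha_1=\alpha_2=1$. Let the sources expose $j$ at a rate $M_j$ during $[0,1]$ only, and $i$ at a rate $M_i$ during $(1,2]$ only. At each time $u$, either $\Lambda_i(u)$ or $\lambda_j(u)$ is nonrandom. Hence $\tilde h_j$ is the true hazard of $W_j(x_j)$ and $B_j=0$. By \eqref{eq:sumB},
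\begin{equation}\label{eq:windows}
B_i(\x)=\log\Big\{1+\frac{\Cov(e^{-aM_i},e^{-bM_j})}{\E e^{-aM_i}\,\E e^{-bM_j}}\Big\}.
\end{equation}
First let $M_i=M_j=K\sigma$ for a single source with $\Pr(\sigma=1)=\pi$. As $\pi\to0$,
\begin{equation}\label{eq:rare}
B_i(\x)=\pi(1-e^{-aK})(1-e^{-bK})+O(\pi^2),
\end{equation}
so $B_i(x_i,1)/B_i(x_i,0)\to\ru$.

Next take independent binary $\sigma,\tau$ with $\Pr(\sigma=1)=1/2$ and $\Pr(\tau=0)=\pi$. The sources $\sigma$, $\tau$, $\max(\sigma,\tau)$ are downward FKG by \eqref{eq:or}. Let $M_i=K\sigma$ and $M_j=(K-\delta)\tau+\delta\max(\sigma,\tau)$, with $0<\delta<K$. The covariance in \eqref{eq:windows} is $\pi(1-e^{-aK})(1-e^{-b\delta})/4$, and $\E e^{-bM_j}\to e^{-bK}$ as $\pi\to0$. Therefore
\[ \frac{B_i(x_i,1)}{B_i(x_i,0)}\to\frac{1-e^{-\varepsilon\delta}}{1-e^{-\delta}}\,e^{-(1-\varepsilon)K}, \]
which tends to $\rl$ as $\delta\to0$.
\end{proof}

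\begin{proof}[Proof of Theorem \ref{thm:mu}]
We suppress $\x$. For $w<t$, put $\Phi_w=e^{-a\Lambda_i(w)}\phi_w$ and $\Psi_w=e^{-a\Lambda_i(w)}\psi_w$. Then
\begin{equation}\label{eq:split}
\Phi_w=\Pr\{T_i(w)>t\mid\F_w\},\qquad \Phi_w+\Psi_w=\E[e^{-a\Lambda_i(t)}\mid\F_w],
\end{equation}
and $1-\mu(w)=\E\Phi_w$. On $\{T_i>t\}$ we have $T_j=W_j$. Integrating over $Q_j$ and then conditioning on $\F_w$ gives
\begin{equation}\label{eq:dens}
p(T_j=w,\,T_i>t)=\E[b\lambda_j(w)e^{-b\Lambda_j(w)}\Phi_w].
\end{equation}
Since $p(T_j=w,T_i>w)=\tilde h_j(w)\tilde S_i(w)\tilde S_j(w)$, formula \eqref{eq:formula} becomes
\begin{equation}\label{eq:mutilde}
1-\tilde\mu(w)=\frac{\E[b\lambda_j(w)e^{-b\Lambda_j(w)}\Phi_w]}{\tilde h_j(w)\tilde S_j(w)}.
\end{equation}
The absolutely continuous function $e^{-b\Lambda_j(u)}/\tilde S_j(u)$ equals $1$ at $u=0$, and its derivative is almost everywhere
\[ V_u=\frac{e^{-b\Lambda_j(u)}\{\tilde h_j(u)-b\lambda_j(u)\}}{\tilde S_j(u)}. \]
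So the factor multiplying $\Phi_w$ in \eqref{eq:mutilde} is $1+\int_0^wV_u\,du-V_w/\tilde h_j(w)$, and
\begin{equation}\label{eq:error}
\tilde\mu(w)-\mu(w)=\frac{\E[\Phi_wV_w]}{\tilde h_j(w)}-\int_0^w\E[\Phi_wV_u]\,du.
\end{equation}
Put $g(u)=\E[e^{-a\Lambda_i(t)}V_u]$. By \eqref{eq:haz},
\begin{equation}\label{eq:g}
\int_0^tg(u)\,du=\tilde S_i(t)-\E e^{-a\Lambda_i(t)}=\beta_i.
\end{equation}
Assumption \ref{as:fkg} has not been used up to this point.

For $u\le w$, \eqref{eq:haz} also gives
\[ \E[\Phi_wV_u]=-\tilde S_i(u)\,\Cov^{a\Lambda_i(u)+b\Lambda_j(u)}\big(e^{-a\{\Lambda_i(w)-\Lambda_i(u)\}}\phi_w,\ b\lambda_j(u)\big). \]
The first argument is decreasing and the second is increasing, so $\E[\Phi_wV_u]\ge0$ by Lemma \ref{lem:tilt}. In the same way $\E[\Psi_wV_u]\ge0$. Because $V_u$ is $\F_w$-measurable, these two expectations sum to $g(u)$ by \eqref{eq:split}. Hence $0\le\E[\Phi_wV_u]\le g(u)$, and \eqref{eq:error} yields
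\[ -\beta_i\le\tilde\mu(w)-\mu(w)\le g(w)/\tilde h_j(w). \]
With \eqref{eq:g}, this proves the first two inequalities. Equality at $w=\infty$ is the definition of $\beta_i$. The last inequality follows by adding the positive and negative parts, since $d\tilde F_j\le d\tilde H_j$ on $[0,t)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:effects}]
Assumption \ref{as:route} gives $\CE(t,w,\infty,\x)\ge0$. Theorem \ref{thm:mu} gives
\[ \widetilde{\CE}(t,w,\infty,\x)-\CE(t,w,\infty,\x)=\tilde\mu(w,\x)-\mu(w,\x)+\beta_i(\x)\ge0. \]

Let $\x'=(x_i,x_j')$. Define $\mu^*(w)$ by \eqref{eq:mutilde}, taking $\Phi_w$ from allocation $\x$, and $b$, $\tilde h_j$, $\tilde S_j$ from allocation $\x'$. Put $\mu^*(\infty)=\tilde F_i(t|\x')$. Integrating over $Q_j$ as in \eqref{eq:dens} shows that $\nu(x_j';\x)=\int\mu^*(w)\,d\tilde F_j(w|\x')$. If $x_j'=x_j$, then $\mu^*=\tilde\mu(\cdot,\x)$ and there is no error.

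In general, the argument following \eqref{eq:mutilde} does not require $b$ and $\Phi_w$ to come from the same allocation. Applied to $\mu^*$, it gives
\[ -\beta_i(\x')\le\int\{\mu^*(w)-\mu(w,\x)\}\,d\tilde F_j(w|\x')\le\beta_i(\x'). \]
With $\rho=\sup_u\tilde h_j(u|\x')/\tilde h_j(u|\x)$, Theorem \ref{thm:mu} gives
\[ -\beta_i(\x)\le\int\{\tilde\mu(w,\x)-\mu(w,\x)\}\,d\tilde F_j(w|\x')\le\rho\,\beta_i(\x). \]
The error in $\nu(x_j';\x)$ is thus at most $\beta_i(\x')+\max(1,\rho)\beta_i(\x)$ in absolute value. Each natural effect in the corollary contains exactly one term with $x_j'\ne x_j$. By Lemma \ref{lem:eps}, $\rho\le1/\varepsilon$ when $(x_j,x_j')=(1,0)$, and $\rho\le\varepsilon e^{(1-\varepsilon)K}$ when $(x_j,x_j')=(0,1)$. Now use $\beta_i(x_i,x_j)\le\ru^{\,x_j}d_i(x_i)/(1-\ru)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
The mixed derivative of $\log\E e^{-y\Lambda_1(t)-z\Lambda_2(t)}$ is
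\[ c(y,z)=\Cov^{y\Lambda_1(t)+z\Lambda_2(t)}(\Lambda_1(t),\Lambda_2(t))\ge0. \]
By \eqref{eq:haz} and \eqref{eq:sumB}, $\Delta$ is the integral of $c$ over $[\varepsilon,1]^2$, and $B_1(0,0)+B_2(0,0)$ is its integral over $[0,1]^2$. By Lemma \ref{lem:decay}, restricting either variable from $[0,1]$ to $[\varepsilon,1]$ retains at least a fraction $1-\ru$ of the integral. This proves \eqref{eq:delta}. In example \eqref{eq:rare}, $\Delta=\pi(e^{-\varepsilon K}-e^{-K})^2+O(\pi^2)$, so the constant is attained in the limit.

If (i) holds, all $B_i(\x)$ vanish by \eqref{eq:delta} and Theorem \ref{thm:F}, and Theorem \ref{thm:mu} gives (iii). Statement (iii) at $w=\infty$ gives (ii). Under either (ii) or (iv), $\log p_{x_1x_2}$ is a function of $x_1$ plus a function of $x_2$, which gives (i).

It remains to derive (iv) from (i). Let $C=\Cov(\Lambda_1(t),\Lambda_2(t))$. For $s\le t$, the variable $e^{-a\Lambda_i(s)}$ is decreasing and $\Lambda_i(t)+e^{-a\Lambda_i(s)}$ is increasing. Association therefore gives, for $s,u\le t$,
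\begin{equation}\label{eq:C}
0\le\Cov(e^{-a\Lambda_i(s)},e^{-b\Lambda_j(u)})\le-\Cov(\Lambda_i(t),e^{-b\Lambda_j(u)})\le C.
\end{equation}
The first covariance equals $\Pr(W_i>s,W_j>u)-\Pr(W_i>s)\Pr(W_j>u)$. Under (i), the continuous nonnegative function $c$ has integral zero on $[0,1]^2$. Hence $C=c(0,0)=0$, and (iv) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:assoc}]
Let $v(y)=e^{-\varepsilon y}-e^{-y}$. Its derivative $v'(y)=e^{-y}\{1-\varepsilon e^{(1-\varepsilon)y}\}$ is positive and decreasing on $[0,K^*)$, and negative beyond $K^*$.

(a) We first bound $C=\Cov(\Lambda_1(t),\Lambda_2(t))$. Put $M_i=\Lambda_i(t)-\int_0^t\alpha_i\in[0,K]$, $e_i=e^{-M_i}$ and $v_i=v(M_i)$. The variables $e_i$ are decreasing, the $v_i$ are increasing, and all are nonnegative. Replacing $p_{x_1x_2}$ by $q_{x_1x_2}=\E\exp(-\varepsilon^{x_1}M_1-\varepsilon^{x_2}M_2)$ leaves $\Delta$ unchanged. Since $e^{-\varepsilon M_i}=e_i+v_i$,
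\[ q_{00}q_{11}(1-e^{-\Delta})=q_{00}q_{11}-q_{01}q_{10}=\E[e_1e_2]\,\E[v_1v_2]-\E[e_1v_2]\,\E[v_1e_2]. \]
By association, the last product is at most $\E e_1\E e_2\E v_1\E v_2\le q_{00}\E v_1\E v_2$. The right side is therefore at least $q_{00}\Cov(v_1,v_2)\ge0$, and so $\Delta\ge\Cov(v_1,v_2)\ge0$.

Let $L(y,z)=\Cov(\mathbf 1\{M_1>y\},\mathbf 1\{M_2>z\})\ge0$. Hoeffding's identity gives $C=\iint L$ and $\Cov(v_1,v_2)=\iint v'(y)v'(z)L(y,z)$, with both integrals over $[0,K)^2$. Thus $\Delta=0$ implies $C=0$ when $K\le K^*$, and $C\le\Delta/v'(K)^2$ when $K<K^*$.

Next we bound the error by $C$, using the domination technique of \citep{Newman} and the notation of the proof of Theorem \ref{thm:mu}. By \eqref{eq:haz}, $\tilde h_j(u)/b$ lies in $[\alpha_j(u),\alpha_j(u)+\bar c_j(u)]$, as does $\lambda_j(u)$. Hence $e^{-b\Lambda_j(u)}/\tilde S_j(u)\le e^K$. As a function of $\lambda_j(u)$ and $\Lambda_j(u)$, the variable $V_u$ therefore has partial derivatives bounded in absolute value by $e^K$ and $e^K\bar c_j(u)$. Put
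\[ U_u=e^K\{\lambda_j(u)+\bar c_j(u)\Lambda_j(u)\},\qquad \Gamma(u)=\Cov(\Lambda_i(t),U_u). \]
Then $U_u\pm V_u$ are increasing, and $\int_0^t\Gamma(u)\,du\le(1+K)e^KC$.

Let $u\le w<t$, and let $Z$ be any of the decreasing variables $e^{-a\Lambda_i(u)}$, $e^{-a\Lambda_i(t)}$, $\Phi_w$. Then
\[ |\Cov(Z,V_u)|\le-\Cov(Z,U_u)\le\Gamma(u). \]
The first inequality holds because $\Cov(Z,U_u\pm V_u)\le0$. For the first two choices of $Z$, the second holds because $\Lambda_i(t)+Z$ is increasing. For $Z=\Phi_w$, it follows from the case $Z=e^{-a\Lambda_i(t)}$, using \eqref{eq:split} and $\Cov(\Psi_w,U_u)\le0$.

By \eqref{eq:haz}, $\E[e^{-a\Lambda_i(u)}V_u]=0$, so $\E e^{-a\Lambda_i(u)}\,|\E V_u|\le\Gamma(u)$. Since $0\le\E Z\le\E e^{-a\Lambda_i(u)}$, we obtain $|\E[ZV_u]|\le2\Gamma(u)$. Equations \eqref{eq:error} and \eqref{eq:g} now give
\[ |\tilde\mu(w)-\mu(w)|\le\frac{2\Gamma(w)}{\tilde h_j(w)}+2\int_0^t\Gamma(u)\,du, \]
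with the first term absent at $w=\infty$. The integral of this bound against $\tilde F_j$ is at most $4(1+K)e^KC$, which proves the stated inequality. If $\Delta=0$, then $C=0$, so (iii) follows from the last display and (iv) from \eqref{eq:C}. The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) and (iv)$\Rightarrow$(i) are as before.

(b) Use the two exposure periods from the proof of Theorem \ref{thm:F}. Take independent binary $\sigma,\tau$ with $\Pr(\sigma=1)=1/2$ and $\Pr(\tau=1)=\pi$. The static sources $\sigma$, $\tau$, $\sigma\tau$ are associated. Let
\[ M_i=K\sigma,\qquad M_j=K^*\tau+(K-K^*)\sigma\tau . \]
Neither partner transmits, so Assumption \ref{as:route} holds with $\psi_w=0$. The odds of $\sigma=1$ given $W_j(x_j)>1$ are
\[ R(b)=\frac{1-\pi+\pi e^{-bK}}{1-\pi+\pi e^{-bK^*}}<1. \]
At $\pi=1$ we have $R(\varepsilon)>R(1)$. As $\pi\to0$,
\[ R(\varepsilon)-R(1)=\pi\{v(K)-v(K^*)\}+O(\pi^2), \]
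which is negative for small $\pi>0$. By continuity, we can choose $\pi\in(0,1)$ with $R(\varepsilon)=R(1)$.

As before, $\tilde h_j$ is the true hazard of $W_j(x_j)$ and does not depend on $x_i$. On $[0,1]$, $\tilde h_i=a$. On $(1,2]$, $\tilde h_i(u|\x)=a\{1+Ko/(1+o)\}$ with $o=R(b)e^{-aK(u-1)}$, while the true hazard has $1$ in place of $R(b)$. So $\tilde h_i$ does not depend on $x_j$, and $\tilde F_i(t|\x)<F_i(t|x_i)$.

Finally, construct a second model. Draw independent initial infection times with hazards $\tilde h_1$ and $\tilde h_2$, each of which depends only on the person's own treatment. Independently of these, draw the remaining time to infection after a partner's infection at $w$ from its observed conditional law in arm $\x$. Continue all hazards at a positive constant value after $t$, and randomize $\X$ as before. This model satisfies Assumptions 1--6 of \citep{CLC}. It has the same cause-specific hazards for the first infection, and the same conditional law for the second, so the observed distributions agree in every arm.
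\end{proof}

\end{document}
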